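# Rounded Outer Approximation: A Nearly Quadratic Bound on the Chvátal Rank of Integer-Free Convex Sets

Claude

*Autonomous unpublished manuscript*

A tangent to a convex set whose normal is integral can be strengthened by rounding down its right-hand side. We study how many rounds of this operation are needed to prove that the set contains no integer point. The classical bound in dimension $n$ is $n^{O(n)}$. We show that $O(n^2\log^{13}(2n))$ rounds suffice for every compact convex set and every rational polyhedron without integer points. We also show that one convex quadratic constraint can require $\Omega(n^2/\log^6 n)$ rounds. The argument starts from a sharp bound for integer-free subsets of a ball, which is attained by an example of Hijazi, Bonami and Ouorou. Finally, we treat sets that do contain integer points. Their Chvátal rank is bounded by a polynomial in $n$ times a nearly linear function of the variable range (for compact convex sets) or of the largest subdeterminant (for polyhedra with an integral constraint matrix).

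*Key words:* Convex Integer Programming, Outer Approximation, Chvátal–Gomory Cuts, Geometry of Numbers.

## 1 Introduction

The *outer approximation* method of Duran and Grossmann (1986) solves convex Mixed-Integer NonLinear Programs (MINLPs) by replacing the feasible region with tangent inequalities. To prove optimality, such a method must show that a convex set, the set of improving solutions, has no point satisfying the integrality requirements. Hijazi et al. (2014) exhibited a ball for which this takes $2^n$ tangents, and they resolved the example with an extended formulation.

In this paper, we use the same ball to study another way of strengthening tangents. For a nonempty closed convex set $K\subseteq\mathbb R^n$, let $h_K(a)=\sup_{x\in K}a^Tx$. The *Chvátal–Gomory closure* of $K$ is

$$K'=\{x\in K:\ a^Tx\le\lfloor h_K(a)\rfloor\ \text{ for all } a\in\mathbb Z^n \text{ with } h_K(a)<\infty\},\tag{CG}$$

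and $\emptyset'=\emptyset$. Put $K^{(0)}=K$ and $K^{(t+1)}=(K^{(t)})'$. The *Chvátal rank* of $K$ is the least $t$ with $K^{(t)}=\operatorname{conv}(K\cap\mathbb Z^n)$. It is finite for compact convex sets and for rational polyhedra (Chvátal, 1973; Schrijver, 1980). We call $K$ *integer-free* if $K\cap\mathbb Z^n=\emptyset$.

Cook et al. (1987) proved that the rank of an integer-free rational polyhedron is bounded in terms of the dimension alone. Their argument removes the slices in a flat direction one after another and gives $n^{O(n)}$ (see also Dadush and Tiwari, 2020). We know of no better general bound.

Polynomial bounds are known for polytopes in $[0,1]^n$. There the rank is at most $n$ in the integer-free case (Bockmayr et al., 1999) and $O(n^2\log n)$ in general (Eisenbrand and Schulz, 2003). Recently, Bhardwaj and Narayanan (2026) bounded the *split* rank of a rational pure-integer polyhedron by a polynomial in its encoding length. Split cuts are stronger than (CG), so this does not bound the Chvátal rank.

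Our main result determines the worst case up to logarithmic factors.

**Theorem 1.1.**

*(i) Every integer-free compact convex set and every integer-free rational polyhedron in $\mathbb R^n$ has Chvátal rank $O(n^2\log^{13}(2n))$.*

*(ii) For every sufficiently large $n$, some integer-free ellipsoid in $\mathbb R^n$ has Chvátal rank $\Omega(n^2/\log^6 n)$.*

The constants are absolute. In particular, the bound in (i) does not depend on the size of $K$, on its description, or on its distance to $\mathbb Z^n$. The theorem counts rounds, each of which may contain very many cuts. It makes no claim about running time.

Our approach runs the closures backwards. We maintain a point of $K$ and a valid inequality with an integral normal, and the normal performs a symmetric walk. Rounding gains $1/2$ per step, whereas $R$ steps cost only a multiple of $\sqrt R$. The main work is to make this multiple nearly linear in $n$ when $K$ is arbitrarily elongated.

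Section 2 presents the walk for subsets of a ball. Sections 3 and 4 prove the two parts of Theorem 1.1. Section 5 gives consequences for feasible problems. In particular, it replaces the bound $n^{O(n)}\Delta^{n+1}$ on the Chvátal rank of a matrix with subdeterminants at most $\Delta$ (Cook et al., 1986; Schrijver, 1986, Chapter 23) by a polynomial in $n$ and $\Delta$.

Throughout, $C$ denotes absolute constants that may change from line to line. A sublattice $W$ of a lattice $\Gamma$ is *primitive* if $W=\Gamma\cap\operatorname{span}W$. We write $\Gamma^*$, $\det\Gamma$, $\lambda_1(\Gamma)$ and $\mu(\Gamma)$ for the dual lattice, the determinant, the length of a shortest nonzero vector and the covering radius, with $\det\{0\}=1$. The closure (CG) preserves inclusions, convexity and compactness.

## 2 Rounded Outer Approximation

In the proof of Theorem 1.1(i) for compact sets, rounding is used only through the following observation.

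**Lemma 2.1.** *Let $K$ be compact and convex, $y\in K'$, and $a,d\in\mathbb Z^n$. Suppose that $a^Ty\in\mathbb Z$ and $d^Ty\notin\mathbb Z$. Then there are $y^+,y^-\in K$ such that $(a+d)^Ty^+$ and $(a-d)^Ty^-$ are integers with average $a^Ty+\frac12$.*

*Proof.* For $b\in\mathbb Z^n$, the inequality $b^Ty\le\lfloor h_K(b)\rfloor$ implies $\lceil b^Ty\rceil\le h_K(b)$. The segment from $y$ to a maximizer of $b^Tx$ over $K$ therefore contains a point with $b^Tx=\lceil b^Ty\rceil$. Apply this to $b=a\pm d$, and note that $\lceil s\rceil+\lceil -s\rceil=1$ for $s\notin\mathbb Z$. $\square$

**Theorem 2.2.** *An integer-free compact convex set $K$ contained in a Euclidean ball $B(\rho,r)$ has rank at most $\lfloor4r^2\rfloor+1$.*

*Proof.* Suppose that $K^{(R)}\neq\emptyset$. We construct random pairs $(a_t,y_t)\in\mathbb Z^n\times K^{(R-t)}$ with $a_t^Ty_t\in\mathbb Z$, starting from $a_0=0$ and any $y_0\in K^{(R)}$.

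The point $y_t$ has a fractional coordinate. Apply Lemma 2.1 to $K^{(R-t-1)}$, with $d$ the corresponding unit vector. Choose $(a_{t+1},y_{t+1})=(a_t\pm d,y^\pm)$ by a fair coin. Then $\mathbb E a_R=0$, $\mathbb E|a_R|^2=R$ and $\mathbb E\,a_R^Ty_R=R/2$. Hence

$$R/2=\mathbb E\,a_R^T(y_R-\rho)\le r\,\mathbb E|a_R|\le r\sqrt R,$$

and $R\le4r^2$. $\square$

**Example 1** *A ball attaining the bound*

Hijazi et al. (2014) consider $K=B(\rho,r)\cap[0,1]^n$ with $\rho=(\frac12,\dots,\frac12)$ and $r=\sqrt{n-1}/2$. Theorem 2.2 bounds its rank by $n$. The following argument of Chvátal et al. (1989) shows that equality holds.

Let $F_j$ be the set of centers of the $j$-dimensional faces of the cube, so that $F_1\subseteq K$. Let $j\ge1$, $x\in F_{j+1}\subseteq\operatorname{conv}F_j$ and $a\in\mathbb Z^n$. If $a^Tx$ is fractional, then moving a suitable coordinate from $\frac12$ to $0$ or $1$ gives a point of $F_j$ with value at least $a^Tx+\frac12=\lceil a^Tx\rceil$. Thus the closure of a compact convex set containing $F_j$ contains $F_{j+1}$. It follows that $\rho\in K^{(n-1)}$.

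## 3 The general scheme

We now remove the dependence on the radius. Steps in a direction in which $K$ is wide are too expensive, so the walk starts in a sublattice of flat directions. If the current point takes integer values on all of these, it lies in an integer-free slice of $K$. That slice supplies new flat directions.

There are three ingredients. The first finds $k$ new directions at a cost nearly linear in $k$. The second turns tangents of a slice into inequalities for the whole of $K$, with a separate right-hand side term for each group of directions. The third keeps the normal integral.

### 3.1 Blocks of Flat Directions

We use three known results.

**(F1)** (Reis and Rothvoss, 2023, Theorem 3.) If a convex body $Q\subset\mathbb R^m$ is integer-free, then there are $k\ge1$ and a linear map $T$ with $T\mathbb Z^m=\mathbb Z^k$ such that $\operatorname{vol}(TQ)^{1/k}\le C\log^3(2m)$. This is their theorem for a body whose covering radius is at least one.

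**(F2)** (The reverse Urysohn inequality of Figiel, Tomczak-Jaegermann, Lewis and Pisier; see Artstein-Avidan et al., 2015, Chapter 6.) For every symmetric convex body $Z\subset\mathbb R^k$ there is a matrix $L$ of determinant one such that
$$\mathbb E\,h_Z(Lg)\le Ck\log(2k)\operatorname{vol}(Z)^{1/k},$$
where $g$ is a standard Gaussian vector.

**(F3)** (Regev and Stephens-Davidowitz, 2024, building on Dadush and Regev, 2016.) Every Euclidean lattice $\Gamma$ of rank $k$ satisfies
$$\mu(\Gamma)\le C_0\log^{3/2}(2k)\,\max_{W}\sqrt j\,\det(\Gamma/W)^{1/j}.$$
Here $C_0$ is absolute, $W$ ranges over the proper primitive sublattices of $\Gamma$, and $j=k-\operatorname{rank}W$.

For a positive definite operator $B$, let $\mu_B$ denote the covering radius in the norm $(u^TBu)^{1/2}$. Fix $\beta=C\log^{13/2}(2n)\ge1$, with $C$ large enough.

**Lemma 3.1.** *Let $\Lambda$ be a lattice of rank between $1$ and $n$. Let $Q\subset\operatorname{span}\Lambda$ be nonempty, compact, convex and disjoint from $\Lambda$. Then there are a primitive sublattice $\Gamma\subseteq\Lambda^*$ of some rank $k\ge1$ and an inner product on $\operatorname{span}\Gamma$ such that*

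$$\mu_B(\Gamma)^2\le\operatorname{tr}B\quad\text{for every positive definite }B,\tag{1}$$

$$\mathbb E\,h_{Q-Q}(g)\le\beta k,\tag{2}$$

*where $g$ is standard Gaussian on $\operatorname{span}\Gamma$ for this inner product.*

*Proof.* A small neighborhood of $Q$ is still disjoint from $\Lambda$, so we may assume that $Q$ is full-dimensional. Apply (F1), and let $k_0$ be the rank of $T$. The rows of $T$ generate a primitive sublattice $\Gamma_0\subseteq\Lambda^*$.

The Rogers–Shephard inequality gives $\operatorname{vol}(T(Q-Q))\le4^{k_0}\operatorname{vol}(TQ)$. By (F2), there is therefore an inner product on $\operatorname{span}\Gamma_0$ for which $\det\Gamma_0=1$ and whose standard Gaussian $g_0$ satisfies

$$\mathbb E\,h_{Q-Q}(g_0)\le Ck_0\log^4(2n).\tag{3}$$

We next select a member of the canonical filtration of $\Gamma_0$ (Grayson, 1984). For $s>0$, let $\Gamma(s)$ minimize $\det W/s^{\operatorname{rank}W}$ over the sublattices $W\subseteq\Gamma_0$. A minimizer exists because only finitely many sublattices have determinant below a given bound. By minimality, $\Gamma(s)$ is primitive, and each of its quotients of rank $j$ has determinant at most $s^j$.

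For $s=2$ the minimum is at most $2^{-k_0}$. Hence $\Gamma(2)$ has rank $m\ge1$, and $\det\Gamma(2)^{1/m}\le2^{1-k_0/m}$. If $m\ge k_0/\log_2(4k_0)$, choose $s=2$. Otherwise $\det\Gamma(2)^{1/m}<1/k_0$, so $\Gamma(1/k_0)\neq\{0\}$, and we choose $s=1/k_0$. In both cases, $\Gamma=\Gamma(s)$ has rank $k\ge1$ and

$$sk_0\le2k\log_2(4k_0).\tag{4}$$

Restrict the norm to $\operatorname{span}\Gamma$ and divide it by $sC_0\log^{3/2}(2n)$. By Jensen's inequality, restricting the Gaussian to a subspace does not increase the expectation in (3). Rescaling multiplies that expectation by $sC_0\log^{3/2}(2n)$. Thus (4) gives (2).

In the new norm, every quotient of rank $j$ satisfies $\det(\Gamma/W)^{1/j}\le(C_0\log^{3/2}(2n))^{-1}$. The quadratic form that $B$ induces on this quotient is dominated by the restriction of $B$ to $W^\perp$, so its determinant is at most $(\operatorname{tr}B/j)^j$. Passing to the norm of $B$ therefore multiplies $\det(\Gamma/W)^{1/j}$ by at most $(\operatorname{tr}B/j)^{1/2}$. Applying (F3) in that norm gives (1). $\square$

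### 3.2 Averaged Tangents

Fix an integer-free compact convex set $K\subset\mathbb R^n$ and an integer $R$ with $K^{(R)}\neq\emptyset$. Put

$$h=h_K,\qquad N=R+2n,\qquad \tau=26(N+n\log n).$$

A *configuration* is built on a chain $\{0\}=W_0\subsetneq W_1\subsetneq\dots\subsetneq W_q$ of primitive sublattices of $\mathbb Z^n$. Write $V_i=\operatorname{span}W_i$, $E_i=V_i/V_{i-1}$ and $k_i=\dim E_i$. Let $\psi_i:V_i\to E_i$ be the quotient map, and let $\Gamma_i=\psi_i(W_i)$. For $i=1,\dots,q$, *block* $i$ of the configuration consists of:

- an inner product on $E_i$ for which $\Gamma_i$ satisfies (1);
- a positive semidefinite operator $S_i$ on $E_i$ such that $M_i=\tau I-\frac\pi2S_i\succeq0$;
- a Borel map $\varphi_i:E_i\to V_i$, of at most linear growth, such that $\psi_i(\varphi_i(u))-u$ is constant.

Let $G_i$ be a centered Gaussian vector with covariance $M_i$. The *normal* and the *right-hand side* of the configuration are

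$$a=\sum_{i=1}^q\mathbb E\,\varphi_i(G_i),\qquad H=\sum_{i=1}^q\mathbb E\,h(\varphi_i(G_i)).$$

The inequality $a^Tx\le H$ is a sum of averages of tangent inequalities. Therefore

$$H-a^Ty\ge0\quad\text{for all }y\in K.\tag{5}$$

Our first operation adds a block.

**Lemma 3.2.** *Suppose that $y\in K$ and $w^Ty\in\mathbb Z$ for all $w\in W_q$. Then a block $q+1$ with $S_{q+1}=0$ can be added so that $H-a^Ty$ increases by at most $2\beta k_{q+1}\sqrt\tau$, and $a$ changes by an element of $2^{-m}W_q$ for some integer $m\ge0$.*

*Proof.* Since $y\notin\mathbb Z^n$, we have $W_q\ne\mathbb Z^n$. Since $W_q$ is primitive, the flat $A=y+V_q^\perp$ contains an integer point $z$. The set $Q=(K\cap A)-z$ is disjoint from the lattice $\Lambda=\mathbb Z^n\cap V_q^\perp$, whose dual is $\mathbb Z^n/W_q$. Apply Lemma 3.1, and let $W_{q+1}$ be the preimage of $\Gamma$ in $\mathbb Z^n$. This defines $E_{q+1}$ and its inner product.

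Put $f(v)=h(v)-v^Ty$, and let $L$ be a linear right inverse of $\psi_{q+1}$. As $K$ is compact, the minimax theorem gives

$$\inf_{v\in V_q}f(Lu+v)=\max_{x\in K\cap A}(Lu)^T(x-y)\le h_{Q-Q}(u).$$

Fix $\varepsilon>0$. For each unit vector $u$, some $v\in V_q$ satisfies $f(Lu+v)<h_{Q-Q}(u)+\varepsilon$, and the same $v$ works in a neighborhood of $u$. By compactness, there is a Borel choice $v(u)$ on the unit sphere that takes finitely many values. Set $\varphi(u)=Lu+|u|\,v(u/|u|)$ and $\varphi(0)=0$. By homogeneity and (2),

$$\mathbb E f(\varphi(\sqrt\tau g))\le\sqrt\tau\,(\beta k_{q+1}+\varepsilon\,\mathbb E|g|).$$

The vector $\mathbb E\varphi(\sqrt\tau g)$ lies in $V_q$. Adding an arbitrarily small constant vector of $V_q$ to $\varphi$ moves it into $\bigcup_m2^{-m}W_q$. Since $f$ is Lipschitz, the resulting map $\varphi_{q+1}$ has the required properties when this vector and $\varepsilon$ are small enough. $\square$

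Our second operation spends part of the covariance of a block to move the normal in two opposite directions.

**Lemma 3.3.** *Let $e\in E_i$ satisfy $M_i-\frac\pi2ee^T\succeq0$. Then block $i$ can be modified in two ways, both replacing $S_i$ by $S_i+ee^T$, with the following properties. The new normals are $a\pm d_i$, where $d_i\in V_i$ and $\psi_i(d_i)=e$. The new right-hand sides have average at most $H$.*

*Proof.* Let $\gamma$ be a real centered Gaussian of variance $\pi/2$, so that $\mathbb E|\gamma|=1$. Let $G$ be an independent centered Gaussian with covariance $M_i-\frac\pi2ee^T$. Then $G+\gamma e$ has the law of $G_i$. Define

$$\varphi^\pm(u)=\mathbb E\,\varphi_i(u\pm|\gamma|e).$$

These maps have at most linear growth and satisfy $\psi_i\varphi^\pm(u)=\psi_i\varphi_i(u)\pm e$.

By the symmetry of $\gamma$, the vectors $\mathbb E\varphi^\pm(G)$ have average $\mathbb E\varphi_i(G_i)$. They are thus of the form $\mathbb E\varphi_i(G_i)\pm d_i$, and $\psi_i(d_i)=e$. By Jensen's inequality, the numbers $\mathbb E\,h(\varphi^\pm(G))$ have average at most $\mathbb E\,h(\varphi_i(G_i))$. $\square$

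We call this operation *splitting block $i$ along $e$*.

### 3.3 Integer Moves

The vector $d_i$ need not be integral. We correct it with the earlier blocks, in the manner of the nearest plane method of Babai (1986). To spread the covariance that is spent evenly over all directions, we use the matrix exponential potential of Ahlswede and Winter (2002). Define

$$X_i=\exp\Big(\frac{S_i}{8k_i}\Big),\qquad B_i=\frac{X_i}{\operatorname{tr}X_i}+\frac I{k_i}.$$

Since $\operatorname{tr}B_i=2$, property (1) gives $\mu_{B_i}(\Gamma_i)^2\le2$.

Let $0<\eta\le1$. A *move of weight $\eta^2$* splits some of the blocks, each at most once, along vectors $e_i$ with

$$e_i^TB_ie_i\le8\eta^2.\tag{6}$$

Taking all plus signs or all minus signs gives two configurations. Their normals are $a\pm d$ with $d=\sum_i d_i$, and their right-hand sides have average at most $H$. We call $d$ the *direction* of the move.

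**Lemma 3.4.** *Suppose that every block is created with $S_i=0$, and that the weights of all moves, including the current one, add up to at most $N$. Then (6) implies the hypothesis of Lemma 3.3.*

*Proof.* We drop the index $i$. By (6), the operator $Y=ee^T/(8k)$ satisfies $0\preceq Y\preceq I$, so $\exp Y\preceq I+2Y$. The Golden–Thompson inequality and (6) give

$$\operatorname{tr}\exp\Big(\frac{S+ee^T}{8k}\Big)\le\operatorname{tr}X+\frac{e^TXe}{4k}\le\Big(1+\frac{2\eta^2}k\Big)\operatorname{tr}X.$$

The trace starts at $k$, so after the current update it is at most $k\exp(2N/k)$. The largest eigenvalue of $S+ee^T$ is then at most $8k\log k+16N\le\frac2\pi\tau$. $\square$

**Lemma 3.5.** *Under the assumptions of Lemma 3.4, the following moves exist.*

*(i) For $0\le j\le q$, $v\in V_j$ and $0<\eta\le1$, a move of weight $\eta^2$ that splits only blocks $1,\dots,j$ and has direction $d\in v+\eta W_j$.*

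*(ii) For any $y$ such that $w^Ty\notin\mathbb Z$ for some $w\in W_q$, a move of weight $1$ whose direction satisfies $d\in W_q$ and $d^Ty\notin\mathbb Z$.*

*Proof.* (i) Put $v_j=v$ and proceed for $i=j,\dots,1$. By the bound on the covering radius, there is $w_i\in W_i$ such that $e_i=\psi_i(v_i+\eta w_i)$ satisfies $e_i^TB_ie_i\le2\eta^2$. Split block $i$ along $e_i$, and set $v_{i-1}=v_i+\eta w_i-d_i\in V_{i-1}$. Since $v_0=0$, we obtain $\sum_i d_i=v+\eta\sum_i w_i$.

(ii) Every lattice is generated by its vectors of length at most twice its covering radius. Indeed, the Voronoi cells met by a segment between two lattice points form a connected family, and the centers of two touching cells are within that distance.

Let $j$ be the least index such that $w\mapsto w^Ty$ is not integer-valued on $W_j$. This map induces a nonzero homomorphism $\Gamma_j\to\mathbb R/\mathbb Z$, which cannot vanish on a generating set. Hence there is $w\in W_j$ with $w^Ty\notin\mathbb Z$ such that $e_j=\psi_j(w)$ satisfies $e_j^TB_je_j\le8$.

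Split block $j$ along $e_j$. Then split the earlier blocks as in (i), with $v=w-d_j\in V_{j-1}$ and $\eta=1$. The resulting direction lies in $w+W_{j-1}$, so $d^Ty\notin\mathbb Z$. $\square$

### 3.4 The Walk

Algorithm 1 combines the three ingredients. It serves only as a device of the proof. Its potential is the slack $P=H-a^Ty$.

**Algorithm 1** The Backward Walk

0. **Initialize.** Set $t\leftarrow R$ and choose $y\in K^{(R)}$. Start from the configuration with $q=0$, $a=0$ and $H=0$.
1. **Termination?** If $t=0$, stop.
2. **Add blocks.** While $w^Ty\in\mathbb Z$ for all $w\in W_q$, do the following.
   - Put $j\leftarrow q$ and add a block by Lemma 3.2, so that $a\in2^{-m}W_j$.
   - For $l=m-1,\dots,0$, apply Lemma 3.5(i) with index $j$, $v=a$ and $\eta=2^{-l}$. Each time, keep the configuration with the smaller $P$.
3. **Round.** Obtain $d$ from Lemma 3.5(ii), and $y^\pm\in K^{(t-1)}$ from Lemma 2.1. Pair the configuration of normal $a\pm d$ with $y^\pm$, and keep the pair with the smaller $P$.
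4. **Iterate.** Set $t\leftarrow t-1$ and go to 1.

*Proof of Theorem 1.1(i).* First let $K$ be compact. We check that the following holds at every visit to Step 1:

$$y\in K^{(t)},\qquad a\in W_q,\qquad a^Ty\in\mathbb Z.\tag{7}$$

Step 2 is the dyadic rounding of Lovász et al. (1986). If $a\in\frac\eta2W_j$ and $d\in a+\eta W_j$, then both $a+d$ and $a-d$ lie in $\eta W_j$. Each pass of the loop therefore ends with $a\in W_j$, and hence with $a^Ty\in\mathbb Z$. Step 3 preserves (7) by Lemma 2.1.

At most $n$ blocks are added, because $\sum_ik_i\le n$. Each addition is followed by moves of total weight at most $4/3$, and Step 3 is executed $R$ times. The total weight is thus at most $N$, so all the moves are available.

Adding block $i$ increases $P$ by at most $2\beta k_i\sqrt\tau$. The moves of Step 2 do not increase $P$, since $y$ is fixed and the two possible values average at most $P$. Step 3 decreases $P$ by at least $1/2$. At termination, (5) gives

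$$0\le P\le2\beta n\sqrt\tau-R/2,$$

and therefore $R^2\le416\,\beta^2n^2(R+2n+n\log n)$. If $R\ge2n+n\log n$, this yields $R\le832\,\beta^2n^2$. Otherwise $R\le3n^2$. The rank of $K$ is thus at most $832\,\beta^2n^2+1$.

Now let $K$ be a nonempty integer-free rational polyhedron, and let $V$ be the span of its recession cone. The set $K+V$ is integer-free. Indeed, an integer point of $K+V$ could be moved into $K$ by adding a large integer vector from the relative interior of that cone.

Choose a linear map $T$ with kernel $V$ and $T\mathbb Z^n=\mathbb Z^k$, where $k=n-\dim V$. Then $TK$ is an integer-free polytope. Its rounded tangents pull back to rounded tangents of $K$, and by induction $T(K^{(t)})\subseteq(TK)^{(t)}$ for all $t$. The compact case completes the proof. $\square$

## 4 An Ellipsoid of Nearly Quadratic Rank

The ball of Example 1 has rank $n$. To obtain a larger rank, we change the lattice. We use three classical facts.

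**(F4)** (Conway and Thompson; see Milnor and Husemoller, 1973, Chapter II.) There are self-dual lattices $\Gamma\subset\mathbb R^n$ with $\lambda_1(\Gamma)=\Omega(\sqrt n)$.

**(F5)** (Minkowski.) A lattice $\Lambda$ of rank $k$ satisfies $\det\Lambda\ge(\lambda_1(\Lambda)/\sqrt k)^k$.

**(F6)** (Banaszczyk, 1993.) A lattice $\Lambda$ of rank $k$ satisfies $\mu(\Lambda^*)\lambda_1(\Lambda)\le k$.

Fix $\Gamma$ as in (F4), with $n$ large, and put $\lambda=\lambda_1(\Gamma)\le\sqrt n$. In this section, $\Gamma$ plays the role of $\mathbb Z^n$, both for points and for normals. Taking coordinates in a basis of $\Gamma$ restores the usual setting and turns balls into ellipsoids. Set

$$\ell=\lceil\log_2n\rceil,\qquad J=10\ell^2<n,\qquad\kappa=\frac{\lambda}{2\sqrt J}\ge1,\qquad\delta=\frac J\kappa\ge\frac1{\sqrt n}.$$

Define $r_0=\delta$ and $r_{i+1}=\sqrt2\,r_i+3\delta$, so that $r_i\le9\delta\,2^{i/2}$. Let $D$ be the largest integer with $9\delta\,2^{D/2}\le\lambda/3$. Since $\lambda/\delta=\lambda^2/(2J^{3/2})$, we have

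$$0\le D\le2\ell,\qquad 2^D=\Omega(n^2/\log^6n).$$

Call a primitive sublattice $W\subset\Gamma$ *admissible* if its rank is less than $J$ and every vector of $\Gamma\setminus W$ is at distance at least $\kappa$ from $\operatorname{span}W$. A *$W$-flat* is a set $z+W^\perp$ with $z\in\Gamma$. Put

$$\operatorname{size}(W)=\log_2\big(\det W/\kappa^{\operatorname{rank}W}\big).$$

The lattice $\{0\}$ is admissible and has size $0$.

**Lemma 4.1.** *Let $W$ be admissible with $\operatorname{size}(W)\le8\ell^2-4\ell$, and let $c\in W^\perp$ be a unit vector. Then there is an admissible $\widetilde W\supset W$, of size at most $\operatorname{size}(W)+4\ell$, whose span contains a unit vector $\hat c\in W^\perp$ with $|\hat c-c|\le2/n^2$.*

*Proof.* By (F6), some $a\in\Gamma$ satisfies $|a-n^3c|\le n$. The normalized projection $\hat c$ of $a$ onto $W^\perp$ satisfies $|\hat c-c|\le2/n^2$.

Adjoining a vector at distance $s>0$ from the current span, and passing to the primitive lattice with the new span, increases the size by at most $\log_2(s/\kappa)$. First adjoin $a$, which increases the size by at most $4\ell$. Then, for as long as possible, adjoin vectors at positive distance less than $\kappa$. These steps decrease the size.

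By (F5), a sublattice of rank at most $J$ has size at least its rank. The rank grows by one at each step and the size stays at most $8\ell^2<J$, so the rank never reaches $J$. The process thus ends at an admissible lattice. $\square$

**Lemma 4.2.** *Let $0\le i\le D$, and let $W$ be admissible with $\operatorname{size}(W)\le4\ell(D-i)$. If $A$ is a $W$-flat and $x\in A$, then $(B(x,r_i)\cap A)^{(2^i)}\ne\emptyset$.*

*Proof.* We use induction on $i$. For $i=0$, we show that $x$ satisfies every rounded tangent. If $a\in W$, then $a^Ty$ is a constant integer for $y\in A$. If $a\in\Gamma\setminus W$, then the maximum of $a^Ty$ over $B(x,\delta)\cap A$ is at least $a^Tx+\delta\kappa\ge a^Tx+1$.

Assume the statement for $i$, and let $W,A,x$ satisfy the hypotheses for $i+1$. Put $K=B(x,r_{i+1})\cap A$. Fix a unit vector $c\in W^\perp$, and take $\widetilde W$ and $\hat c$ from Lemma 4.1.

The projection $\Lambda$ of $\widetilde W$ onto $W^\perp$ has rank less than $J$ and satisfies $\lambda_1(\Lambda)\ge\kappa$. Hence $\mu(\Lambda^*)\le\delta$ by (F6). Write $A=z+W^\perp$ with $z\in\Gamma$. For each $u\in\Lambda^*$, the vectors of $\widetilde W$ take integer values on $z+u+\widetilde W^\perp\subseteq A$. This set is a $\widetilde W$-flat, because $\widetilde W$ is primitive.

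Consequently there is a point $\tilde x\in x+\operatorname{span}\Lambda$, within distance $\delta$ of $x+(r_i+2\delta)\hat c$, such that $\widetilde A=\tilde x+\widetilde W^\perp$ is a $\widetilde W$-flat. The vector $\tilde x-x$ is orthogonal to $\widetilde W^\perp$, and $(r_i+3\delta)^2+r_i^2\le r_{i+1}^2$. Thus $B(\tilde x,r_i)\cap\widetilde A\subseteq K$.

By induction, $K^{(2^i)}$ contains a point $y$ of this smaller ball. This point satisfies

$$c^T(y-x)\ge\hat c^T(\tilde x-x)-\frac{2r_{i+1}}{n^2}\ge r_i+\delta-\frac{2\sqrt n}{n^2}\ge r_i.$$

Since $c$ was arbitrary, the compact convex set $K^{(2^i)}\subseteq A$ contains $B(x,r_i)\cap A$. By induction again, it survives another $2^i$ rounds. $\square$

*Proof of Theorem 1.1(ii).* Let $v$ be a shortest nonzero vector of $\Gamma$. For every $z\in\Gamma$, the vector $v-2z$ is nonzero, so $|v/2-z|\ge\lambda/2$. Hence $B(v/2,\lambda/3)$ contains no lattice point. By Lemma 4.2 with $W=\{0\}$ and $i=D$, its rank exceeds $2^D$. $\square$

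## 5 Extension to feasible problems

We first return to convex MINLPs. Consider

$$\min\{c^Tx:\ x\in X,\ x_I\in\mathbb Z^p\},\tag{MINLP}$$

where $X$ is compact and convex, and $x_I$ consists of the first $p\ge1$ coordinates. The separable problems of Hijazi et al. (2014) have this form. In this setting, a round adds all rounded tangents whose normals are integral and supported on $I$.

**Corollary 5.1.** *If $\gamma$ is smaller than the optimal value of (MINLP), then $X\cap\{c^Tx\le\gamma\}$ becomes empty after $O(p^2\log^{13}(2p))$ rounds.*

*Proof.* The projection of this set onto $x_I$ is compact, convex and integer-free, and each round replaces the projection by its closure. Apply Theorem 1.1(i). $\square$

This bound does not depend on the number of continuous variables or on how close $\gamma$ is to the optimal value.

Without an objective cutoff, no bound in terms of the dimension is possible. Chvátal's triangle $\operatorname{conv}\{(0,0),(0,1),(k,\frac12)\}$ has rank at least $k$ (Schrijver, 1986, Chapter 23). Its variable range is $k$ and its subdeterminants are at most $4k$. The dependence on $U$ and $\Delta$ in the next theorem is therefore optimal up to a logarithm.

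**Theorem 5.2.**

*(i) A compact convex set contained in an integral box with sides of length at most $U\ge1$ has Chvátal rank $O\big(n^4\,U\log(2nU)\log^{13}(2n)\big)$.*

*(ii) Let $A$ and $b$ be integral, and suppose that all subdeterminants of $A$ are at most $\Delta\ge1$ in absolute value. Then $\{x\in\mathbb R^n:Ax\le b\}$ has Chvátal rank $O\big(n^5\Delta\log(2n\Delta)\log^{13}(2n)\big)$.*

The proof combines Theorem 1.1(i) with the face argument of Chvátal et al. (1989) and the scaling technique of Eisenbrand and Schulz (2003). Let $R_n=O(n^2\log^{13}(2n))$ be an integer bound on the ranks in Theorem 1.1(i). In the next two lemmas, $K$ is a compact convex set or a rational polyhedron. Both classes are preserved by the closure (Schrijver, 1980, for polyhedra).

**Lemma 5.3.** *Let $c\in\mathbb Z^n$, and let $\alpha$ and $s\ge0$ be integers. If $c^Tx\le\alpha$ on $K\cap\mathbb Z^n$ and $c^Tx\le\alpha+s$ on $K$, then $c^Tx\le\alpha$ on $K^{(s(R_n+1))}$.*

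*Proof.* It is enough to treat $s=1$. Put $\Pi=\{x:c^Tx=\alpha+1\}$ and $F=K\cap\Pi$. We claim that $K'\cap\Pi\subseteq F'$. This is clear if $F$ is empty.

Otherwise, let $a\in\mathbb Z^n$ with $h_F(a)<\infty$. By the minimax theorem or by linear programming duality, $h_K(a+mc)-m(\alpha+1)$ decreases to $h_F(a)$ as $m\to\infty$. For a large integer $m$, the rounded tangent with normal $a+mc$ therefore reads $a^Tx\le\lfloor h_F(a)\rfloor$ on $\Pi$. This proves the claim.

Iterating gives $K^{(R_n)}\cap\Pi\subseteq F^{(R_n)}=\emptyset$, because $F$ is integer-free. If $K^{(R_n)}$ is nonempty, the maximum of $c^Tx$ over it is attained and is less than $\alpha+1$. One more round gives $c^Tx\le\alpha$. $\square$

**Lemma 5.4.** *Suppose that $K\cap\mathbb Z^n\neq\emptyset$, and let $s\ge 0$ be an integer. Let $\sigma=(\sigma_1,\dots,\sigma_m)$ be affine functions with integer coefficients that are nonnegative on $K$. Assume that for every $z\in K\cap\mathbb Z^n$ there is $\tilde z\in K\cap\mathbb Z^n$ with*

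$$\sigma(\tilde z)\le\sigma(z)\quad\text{and}\quad\sum_i\sigma_i(\tilde z)\le s.$$

*For $\theta\ge0$, put $f(\theta)=\min\{\theta^T\sigma(z):z\in K\cap\mathbb Z^n\}$. If $\theta\in[0,2^l)^m$ for an integer $l\ge0$, and the linear part of $\theta^T\sigma$ is integral, then $\theta^T\sigma(x)\ge f(\theta)$ holds after $(l+1)s(R_n+1)$ rounds.*

*Proof.* By assumption, each minimum is attained at a point with $\sum_i\sigma_i\le s$. Suppose that $0\le u\le v\le u+\mathbf 1$. Then $f(v)\le f(u)+s$. Once $u^T\sigma\ge f(u)$ is valid, so is $v^T\sigma\ge f(v)-s$. If the linear part of $v^T\sigma$ is integral, Lemma 5.3 gives $v^T\sigma\ge f(v)$ after $s(R_n+1)$ further rounds.

Put $\theta^j=\lfloor\theta/2^j\rfloor$, so that $\theta^l=0$. Apply this step with $(u,v)=(2\theta^{j+1},\theta^j)$ for $j=l-1,\dots,0$, and finally with $(u,v)=(\theta^0,\theta)$. $\square$

*Proof of Theorem 5.2.* Denote the set by $K$. By Theorem 1.1(i), we may assume that it contains an integer point.

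(i) By Cramer's rule, the integer hull is described by inequalities with integral normals $c$ satisfying $\|c\|_\infty\le(nU)^n$. For such a normal, let $\sigma_j$ be the slack of the upper bound on $x_j$ if $c_j\ge0$, and of the lower bound otherwise. Apply Lemma 5.4 with $\theta_j=|c_j|$, $s=nU$ and $l=O(n\log(2nU))$.

(ii) The integer hull is described by inequalities with integral normals satisfying $\|c\|_\infty\le n^{2n}\Delta^n$ (Cook et al., 1986; Schrijver, 1986, Theorem 17.4). It has the same recession cone as $K$, so for such a normal, $c^Tx$ has a maximizer $x^*$ over $K$.

Take a basic optimal dual solution $\theta$. It is supported on at most $n$ linearly independent rows, all tight at $x^*$, and its entries are at most $n\Delta\|c\|_\infty$. Let $\sigma$ consist of the slacks of these rows. We verify the assumption of Lemma 5.4 with $s=n^2\Delta$, using the proximity argument of Cook et al. (1986).

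Let $z\in K\cap\mathbb Z^n$. Consider the pointed cone of vectors $v$ such that each entry of $(Av,v)$ is zero or has the sign of the corresponding entry of $(A(z-x^*),z-x^*)$. By Cramer's rule, its extreme rays have integral generators $v$ with $\|Av\|_\infty\le\Delta$. Write $z-x^*=\sum_jt_jv_j$ with at most $n$ such generators and $t_j\ge0$, and put

$$\tilde z=z-\sum_j\lfloor t_j\rfloor v_j.$$

Each entry of $A\tilde z$ lies between the corresponding entries of $Ax^*$ and $Az$, and within $n\Delta$ of the former. Hence $\tilde z\in K\cap\mathbb Z^n$, $\sigma(\tilde z)\le\sigma(z)$ and $\sum_i\sigma_i(\tilde z)\le n^2\Delta$. Lemma 5.4 now applies with $l=O(n\log(2n\Delta))$. $\square$

## 6 Conclusion

We have shown that the largest Chvátal rank of an integer-free compact convex set in $\mathbb R^n$ is $n^2$ up to logarithmic factors, and that a single convex quadratic constraint already attains this order. The same upper bound, in the number of integer variables, applies to convex MINLPs with a compact relaxation and an objective cutoff below the optimum.

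Several questions remain. First, we have not optimized the logarithmic factors, and we do not know whether the worst case is $\Theta(n^2)$. Second, the powers of $n$ in Theorem 5.2 leave room for improvement: for $U=1$, the bound of Eisenbrand and Schulz (2003) is smaller. Finally, the proof uses only pairs of tangents with normals $a\pm d$, where $d$ is fractional at the current point. It would be interesting to know whether such pairs are also useful for selecting cuts in an outer approximation solver.
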